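# Herding Is Faster When the Labels Are Noisy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Rooyen and Menon [17] classify with the kernel mean
$$f(x)=\frac1N\sum_{i=1}^N y_iK(x_i,x),$$
point out its robustness to label noise, and make it sparse by herding. We ask what the noise does to the herding, and find that it speeds it up. If no kernel classifier has risk below $p$, then a uniform herd of $m$ points reproduces the scores of the mean with worst-case error of exact order
$$\frac{\log(1+p\sqrt m)}{pm}.$$
The upper bound holds for every bounded kernel, in any dimension, and improves the usual $1/\sqrt m$ almost quadratically. With a stopping rule the logarithm disappears, and herding is then minimax optimal among all ways of choosing a weighted subset. On separable data, by contrast, a herd containing a constant fraction of the sample can misclassify a quarter of it. Adding noise on purpose repairs this, and preserves a margin $\gamma$ with order $1/\gamma$ points in place of $1/\gamma^2$.

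## 1 Basic Notation

Throughout, $\phi:X\to\mathcal H$ is a feature map into a Hilbert space, with $\|\phi(x)\|\le1$ and kernel $K$. Labels lie in $\{-1,1\}$. We write
$$\psi(x,y)=y\phi(x),\qquad f_w(x)=\langle w,\phi(x)\rangle,\qquad \omega_P=\mathbb E_P\,\psi .$$
The mean classifier is $f_{\omega_P}$, and a sample is identified with its empirical distribution. The margin of $f$ at $(x,y)$ is $yf(x)$. Ties count as errors, so $\mathcal R_{01}(P,f)=P(yf(x)\le0)$. The letters $c,C$ denote positive absolute constants.

The distribution $P_\sigma$ is obtained from $P$ by flipping the label with probability $\sigma<\frac12$. Since $\omega_{P_\sigma}=(1-2\sigma)\omega_P$, the predictions of the mean do not change [18].

## 2 Herded Classifiers

Fix a set of candidates $Z\subseteq X\times\{-1,1\}$ with $P(Z)=1$, on which the maxima below are attained. Unless stated otherwise, $Z$ is the support of $P$.

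Herding [19, 4] starts from $\tilde\omega_1=\psi(z_1)$, where $z_1$ maximizes $\langle\omega_P,\psi(z)\rangle$. With residual $r_t=\omega_P-\tilde\omega_t$, it continues by
$$z_{t+1}\in\arg\max_{z\in Z}\langle r_t,\psi(z)\rangle,\qquad \tilde\omega_{t+1}=(1-\eta_t)\tilde\omega_t+\eta_t\psi(z_{t+1}).$$
*Uniform herding* takes $\eta_t=1/(t+1)$. *Line search* takes the $\eta_t\in[0,1]$ that minimizes $\|r_{t+1}\|$.

Both achieve $\|r_m\|\le2/\sqrt m$. Noise cannot improve this order, as $2m$ orthonormal instances show. However, a classifier is used through its scores, so we measure
$$\operatorname{err}(r)=\max\Big\{\,\mathbb E_P|f_r(x)|,\ \max_{(x,y)\in Z}yf_r(x)\Big\}\le\|r\|.$$
The first term is the average change in score. The second is the largest loss of margin, so every candidate on which the mean has margin above $\operatorname{err}(r_m)$ is classified correctly by the herd. If each instance appears in $Z$ with both labels, as it does for $P_\sigma$ with $\sigma>0$, then $\operatorname{err}$ is the supremum norm over those instances.

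## 3 Why Does Noise Help?

For $0\le p\le\frac12$, call $P$ *$p$-inseparable* if $\mathcal R_{01}(P,f_w)\ge p$ for all $w\in\mathcal H$. Whatever the kernel, this holds if the Bayes risk is at least $p$. In particular, every $P_\sigma$ is $\sigma$-inseparable.

Define the *gap*
$$G(w)=\max_{z\in Z}\langle w,\psi(z)-\omega_P\rangle\ge0 .$$
Thus $G(r_t)$ is the largest loss of margin minus the average loss. It is typically of order $1/t$, so herding makes most points lose nearly the same amount of margin. That common loss could still be large. But in that case $yf_{r_t}(x)$ is close to a nonzero constant, and the residual or its negative is itself an almost perfect classifier. Inseparability rules this out.

**Lemma 1** (Inseparability Controls the Common Loss). *If $P$ is $p$-inseparable, then for all $w\in\mathcal H$ and $M\in\mathbb R$,*
$$p\max\{|M|,\ \mathbb E_P|f_w(x)|\}\le\mathbb E_P|M-yf_w(x)| .$$
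*In particular, $p\operatorname{err}(w)\le G(w)$.*

*Proof.* Assume $p>0$. Negating both $w$ and $M$ if necessary, assume $M\ge0$. Put $V=yf_w(x)$ and $D=\mathbb E|M-V|$. As $P(V\le0)\ge p$, we have $pM\le D$. Also $|V|=|M-V|-M$ when $V\le0$, and $|V|\le|M-V|+M$ otherwise. Hence
$$\mathbb E|V|\le D+(1-2p)M\le D/p .$$
For the last claim take $M=\max_Z\langle w,\psi\rangle$, for which $D=G(w)$. ∎

Set
$$\Lambda(m,p)=\frac{\log(1+p\sqrt m)}{pm},\qquad \Lambda(m,0)=\frac1{\sqrt m}.$$

**Theorem 1** (Herding Inseparable Data). *For all feature maps, all $p$-inseparable $P$ and all $m\ge1$:*

*(i) Uniform herding satisfies $\operatorname{err}(r_m)\le18\,\Lambda(m,p)$.*

*(ii) Both uniform herding and line search satisfy*
$$\frac1m\sum_{t=m}^{2m-1}\operatorname{err}(r_t)\le\min\Big\{\frac2{\sqrt m},\ \frac4{pm}\Big\}.$$

The remaining proofs are in the additional material, except where they take only a few lines. The algorithm does not need to know $p$. Stopping at the first $t\ge m$ with $G(r_t)\le4/m$ gives fewer than $2m$ points and achieves the bound in (ii).

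### 3.1 Herding a Training Sample

With a Gaussian kernel, any sample of distinct instances is separable, however noisy its labels. Theorem 1 then gives no improvement for the empirical distribution. The speedup nevertheless survives, because the residual has too small a norm to memorize the noise.

**Theorem 2** (Herding a Noisy Sample). *Let $P$ be $p$-inseparable with $p>0$. Draw $S\sim P^N$ and herd $\omega_S$ with $Z=S$. In the definition of $\operatorname{err}$, take the maximum over $S$ and the expectation under $P$. With probability at least $1-\delta$, both bounds of Theorem 1 hold for all $m\le N$, once*
$$\frac{8+\sqrt{8\log(1/\delta)}}{pm}$$
*is added to their right-hand sides.*

The mean is itself estimated with error of order $1/\sqrt N$. By Theorem 2, order $\sqrt N/p$ herded points match its scores to that accuracy, on average over new instances. The bound $2/\sqrt m$ would ask for order $N$ points.

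### 3.2 Exactness of the Rates

Both the dependence on the noise and the logarithm in Theorem 1(i) are necessary.

**Theorem 3** (Lower Bound for Uniform Herding). *For all $m\ge2$ and $0\le\sigma\le\frac14$, there are a feature map and a finitely supported $P$ such that uniform herding of $P_\sigma$ has*
$$\mathbb E|f_{r_m}(x)|\ge c\,\Lambda(m,\sigma).$$

The bound in Theorem 1(ii) cannot be improved by any other choice of points or weights.

**Theorem 4** (Lower Bound for All Herds). *For all $m\ge1$ and $0\le\sigma\le\frac14$, there are a feature map and a finitely supported $P$ such that every convex combination $\tilde\omega$ of $m$ vectors $\psi(z)$, with $z$ in the support of $P_\sigma$, has*
$$\operatorname{err}(\omega_{P_\sigma}-\tilde\omega)\ge\frac1{100(\sqrt m+\sigma m)}.$$

So at noise rate $\sigma\le\frac14$, the worst-case number of points needed for accuracy $\epsilon$ is of exact order
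$$\min\Big\{\frac1{\epsilon^2},\ \frac1{\sigma\epsilon}\Big\},$$
and herding attains it.

### 3.3 Comparisons with Earlier Work

The standard fast rates for herding, including the one used in [17], depend on the distance from $\omega_P$ to the boundary of the convex hull of the candidates [4, 1]. Bach, Lacoste-Julien and Obozinski [1] show that this distance vanishes in standard infinite-dimensional settings. The best earlier rate that we know to hold uniformly over kernels is $1/\sqrt m$. Theorems 1 and 2 replace the geometric condition with a statistical one.

Phillips and Tai [13] use herding to obtain coresets of size $O(1/\epsilon^2)$ for kernel density estimates, and show that this is optimal in high dimension. Theorem 4 builds on the idea of their example, a simplex tested by additional query points.

Other algorithms reach rates near $1/m$. Discrepancy methods [14, 7] do so with no assumption on the labels, but their uniform guarantees carry a factor that grows with the dimension or with the number of test points. Greedy interpolation does so if the coefficients are unconstrained, as follows from [6, 20]. Our results concern convex weights, have no such factor, and apply to herding as it stands.

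We also borrow from optimization. That the Frank–Wolfe gap is typically $O(1/m)$ is well known [5, 11], as is the view of uniform herding as a subgradient method [19, 1]. Our last-iterate argument uses the suffix averages of Shamir and Zhang [16]. The harmonic coefficients in the proof of Theorem 3 come from Harvey, Liaw, Plan and Randhawa [10]. To our knowledge, the link between the risk of the classification problem and the speed of herding is new, as are the resulting exact rates.

## 4 Relating Herd Size to the Margin

### 4.1 Separable Data Can Be Slow

If the mean has margin $\gamma$ on the whole sample, then more than $4/\gamma^2$ herding steps suffice to classify the sample correctly. This order cannot be improved, even for the Gaussian kernel and even with line search.

**Theorem 5** (Slow Herding with a Gaussian Kernel). *Let $K(x,x')=e^{-\|x-x'\|^2/2}$. For every sufficiently large $m$, there is a sample of size $N=24m$ in a Euclidean space with the following properties.*

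*(i) The mean classifier has margin at least $c/\sqrt N$ at every sample point.*

*(ii) For every $m\le t<2m$, the uniform herd after $t$ steps misclassifies at least a quarter of the sample.*

*(iii) The same holds for line search, except for at most $C$ values of $t$.*

The geometric convergence invoked in [17] therefore need not take effect until the herd is a constant fraction of the sample.

### 4.2 Adding Noise on Purpose

The remedy is to corrupt the labels before herding. It works for any classifier of the form
$$f=\sum_{i=1}^N\alpha_iy_iK(x_i,\cdot),\qquad \alpha_i\ge0,\quad \sum_i\alpha_i=1. \tag{1}$$
Let $Q$ give mass $\alpha_i$ to $(x_i,y_i)$. Run uniform herding on $Q_{1/4}$, with all pairs $(x_i,\pm1)$ as candidates, and write $\tilde f_t=f_{\tilde\omega_t}$. The procedure is deterministic.

**Theorem 6** (Noisy Herding Preserves Margins). *For every $\gamma>0$, there is a $t\le16/\gamma+1$ with*
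$$\max_i|f(x_i)-2\tilde f_t(x_i)|<\gamma .$$
*This herd correctly classifies every sample point at which $f$ has margin at least $\gamma$.*

*Proof.* The target is $\omega_Q/2$, so $G(w)\ge\frac12\max_i|f_w(x_i)|$ for all $w$. If the inequality fails for $t=1,\dots,T$, then $G(tr_t)\ge t\gamma/4$ for these $t$. Inequality (3) of Section 7.1 gives $\gamma T(T+1)/8\le2(T+1)$, so $T\le16/\gamma$. ∎

On the sample of Theorem 5, this gives a herd of $O(\sqrt N)$ points with no training errors. The order $1/\gamma$ is optimal. On $\lfloor1/\gamma\rfloor$ orthonormal instances the mean has margin at least $\gamma$, and any omitted instance receives score zero.

For comparison, the perceptron argument [9] applied to the mean gives $\|\omega_S\|^2/\gamma^2$ points. Since $\|\omega_S\|^2$ is the average margin, this is never less than $1/\gamma$. On the sample of Theorem 5 it is of order $N$.

## 5 Generalization from Small Herds

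**Theorem 7** (Margin Bound for the Noisy Herd). *With probability at least $1-\delta$ over $S\sim P^N$, the following holds for all $0<\gamma\le1$ and all $f$ of the form (1) with margin at least $\gamma$ on $S$. The herd $\tilde f$ of Theorem 6 satisfies*
$$\mathcal R_{01}(P,\tilde f)\le\frac{34\log(4N)}{\gamma N}+\frac{2\log(1/\delta)}N .$$

*Proof.* We use the compression argument of [12]. A herd of size $t\le N/2$ is specified by one of $(2N)^t$ sequences of signed indices. A fixed sequence gives a classifier that is consistent with $S$ and has risk above $\epsilon$ with probability at most $e^{-\epsilon N/2}$. Allowing failure probability $2^{-t}\delta$ for size $t$, every consistent herd has risk at most
$$\frac2N\big(t\log(4N)+\log(1/\delta)\big).$$
This bound is trivial for $t>N/2$. Finally, $t\le17/\gamma$. ∎

The usual margin bound for convex combinations is of order $1/(\gamma^2N)$, up to logarithms [2]. Theorem 7 is optimal up to its logarithm. On $\lfloor1/\gamma\rfloor\ge2$ orthonormal instances, every sample with deterministic labels admits such an $f$, and every learner has worst-case risk at least $c\min\{1,1/(\gamma N)\}$ [8].

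## 6 Concluding Remarks

Label noise leaves the predictions of the population mean unchanged and makes it easier to herd. We have found the exact worst-case size of this effect, shown that it survives sampling, and used it to compress separable data.

Our lower bounds use examples whose dimension grows with $m$, so a fixed kernel and distribution may allow better rates. For line search we have bounded the average error and the error under a stopping rule. We have not determined its worst-case error at a prescribed iteration under noise.

## 7 Additional Material

### 7.1 Bounds on the Gap

**Lemma 2.** *Both forms of herding satisfy*
$$\|r_m\|\le\frac2{\sqrt m},\qquad \frac1m\sum_{t=m}^{2m-1}G(r_t)\le\frac4m .$$
*Line search also satisfies $\sum_{t\ge m}G(r_t)^2\le16/m$.*

*For uniform herding, put $w_t=tr_t$ and $w_0=0$. Let $1\le k\le m$ and $A=4+2\log(m/k)$. Then there is an $s\in\{m-k,\dots,m-1\}$ with*
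$$G(w_s)\le A,\qquad \|w_m-w_s\|\le A\sqrt k .$$

*Proof.* Write $u_t=\psi(z_t)-\omega_P$, so that $\|u_t\|\le2$.

*Uniform herding.* Here $w_{t+1}=w_t-u_{t+1}$ and $\langle w_t,u_{t+1}\rangle=G(w_t)$. Since $\langle v,u_{t+1}\rangle\le G(v)$ for every $v$,
$$\|w_{t+1}-v\|^2\le\|w_t-v\|^2-2G(w_t)+2G(v)+4. \tag{2}$$
Summing with $v=0$ gives, for every $T$,
$$\|w_T\|^2+2\sum_{t<T}G(w_t)\le4T. \tag{3}$$
The first two claims follow with $T=m$ and $T=2m$.

Let $A_j$ be the average of $G(w_{m-j}),\dots,G(w_{m-1})$. Summing (2) over these times with $v=w_{m-j}$ gives $A_j\le G(w_{m-j})+2$. Therefore, for $j\ge2$,
$$(j-1)A_{j-1}=jA_j-G(w_{m-j})\le(j-1)A_j+2 .$$
As $A_m\le2$ by (3), we obtain $A_k\le2+2\sum_{j=k}^{m-1}1/j\le A$. Choose $s$ in the stated range with $G(w_s)\le A$. Summing (2) from $s$ with $v=w_s$ gives
$$\|w_m-w_s\|^2\le k(2A+4)\le kA^2 .$$

*Line search.* Comparison with the step $1/(t+1)$ gives
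$$(t+1)^2\|r_{t+1}\|^2\le t^2\|r_t\|^2+4,$$
so $\|r_t\|^2\le4/t$ by induction. The direction $\psi(z_{t+1})-\tilde\omega_t$ has norm at most $2$, and its inner product with $r_t$ is $G(r_t)+\|r_t\|^2$. Comparison with the step $G(r_t)/4\in[0,1]$ gives
$$\|r_{t+1}\|^2\le\|r_t\|^2-G(r_t)^2/4 .$$
Summing proves the bound on the squares. Cauchy–Schwarz then bounds the average. ∎

### 7.2 Proof of Theorem 1

Part (ii) follows from Lemma 2, since $\operatorname{err}(r)\le\|r\|$ and $p\operatorname{err}(r)\le G(r)$.

For (i), put $a=p\sqrt m$. If $a<1$, then $2/\sqrt m\le3\Lambda(m,p)$ and we are done. Otherwise apply Lemma 2 with $k=\lfloor p^{-2}\rfloor$. Then $1/(2p^2)\le k\le m$, so $A\le6+4\log a$. As $\operatorname{err}$ is subadditive,
$$\operatorname{err}(w_m)\le\operatorname{err}(w_s)+\|w_m-w_s\|\le\frac{2A}p\le\frac{12+8\log a}p\le\frac{18\log(1+a)}p .$$
Divide by $m$. ∎

### 7.3 Proof of Theorem 2

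Consider the functions $z\mapsto|M-\langle w,\psi(z)\rangle|$ with $|M|\le1$ and $\|w\|\le1$. They take values in $[0,2]$. By the contraction lemma, their Rademacher complexity is at most $2/\sqrt N$. Symmetrization and McDiarmid's inequality [15, Chapter 26] show that, with probability at least $1-\delta$, none of their expectations exceeds its sample average by more than
$$\Delta=\frac{4+\sqrt{2\log(1/\delta)}}{\sqrt N}.$$

On this event, take any $w$ and set $M=\max_S\langle w,\psi\rangle$, so that $|M|\le\|w\|$. The sample average of $|M-yf_w(x)|$ is the sample gap $G_S(w)$. By homogeneity and Lemma 1,
$$p\operatorname{err}(w)\le\mathbb E_P|M-yf_w(x)|\le G_S(w)+\Delta\|w\| .$$

Repeat Section 7.2 with this inequality, applying Lemma 2 to $S$. In (i) we have $\|w_s\|\le2\sqrt m$, and in (ii) we have $\|r_t\|\le2/\sqrt m$. In each case the final bound increases by at most $2\Delta/(p\sqrt m)$. For $m\le N$, this is at most the stated term. ∎

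### 7.4 Proof of Theorem 3

We make herding follow a chain of points whose margins are slightly below average, so that a common loss of margin accumulates.

**The construction.** Let $\theta=1-2\sigma\ge\frac12$. Let $e,e',b_1,\dots,b_m$ be orthonormal, and put $b_0=0$ and $L=30$. For $1\le s<m$ and $1\le j\le m$, define
$$c_s=\frac1{2(m-s)},\qquad d_j=\frac1{32\big(\sigma(m-j)+\sqrt m\big)},$$
$$v_j=Lb_j-(L+1)b_{j-1}+\sum_{1\le s\le j-2}c_sb_s .$$
Set $\mu=2e+2e'$, $\chi=\mu/\theta$, and
$$\psi_1=\mu+5e'+v_1,\qquad \psi_2=\mu-2e-5e'+v_2,\qquad \psi_j=\mu-d_je+v_j\quad(j\ge3).$$
All these vectors have norm below $50$. We rescale at the end.

We claim that uniform herding, with target $\mu$ and candidates $\pm\chi,\pm\psi_1,\dots,\pm\psi_m$, selects $\psi_1,\dots,\psi_m$ in order, with a unique maximizer at every step.

**The first two steps.** We have $\langle\mu,\psi_1\rangle=18$, while every other candidate scores at most $16$. Thus $w_1=-5e'-Lb_1$. Against $w_1$, the candidate $\psi_2$ scores $945$, the candidate $-\psi_1$ scores $935$, and all others score at most $25$.

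**Later steps.** Suppose the first $t\ge2$ choices are as claimed. Then
$$w_t=B_te-Lb_t+\sum_{s<t}h_sb_s,$$
where
$$B_t=2+\sum_{j=3}^td_j,\qquad h_s=1-(t-1-s)c_s\in[\tfrac12,1].$$
Let $t<m$ and $H=\sum_{s<t}c_sh_s$. Direct calculation gives
$$\langle w_t,v_{t+1}\rangle=H+L^2+L,\qquad -(L^2+L+1)\le\langle w_t,v_t\rangle\le H,$$
$$|\langle w_t,v_j\rangle|\le H+L+1\quad\text{for }j\notin\{t,t+1\}.$$
Since every $d_j\le1/(32\sqrt m)$, we have $d_{t+1}B_t\le1$. Hence
$$\langle w_t,\psi_{t+1}\rangle\ge2B_t+H+L^2+L-1 .$$

Every competitor scores strictly less:

- The candidates $\pm\psi_j$ with $j\notin\{t,t+1\}$, and the candidate $\psi_t$, score at most $2B_t+H+L+1$.
- The candidate $-\psi_t$ scores at most $L^2+L+1$, which is smaller because $B_t\ge2$.
- The candidate $-\psi_{t+1}$ has a negative score.
- The candidates $\pm\chi$ score at most $2B_t/\theta\le2B_t+8\sigma B_t$. Since $\sigma d_j\le c_{j-1}/16$, we have $8\sigma B_t\le4+\frac12\sum_{s<t}c_s\le4+H$.

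This proves the claim.

**The error.** At time $m$,
$$B_m\ge\sum_{j=1}^md_j\ge\frac1{32}\int_0^m\frac{du}{\sigma u+\sqrt m}=\frac{m\,\Lambda(m,\sigma)}{32}.$$
Therefore $\langle r_m,\chi\rangle\ge2B_m/m\ge\Lambda(m,\sigma)/16$.

Now use the linear kernel. Let $P$ put mass $1-\zeta$ on the instance $\chi$ and mass $\zeta/m$ on each $\psi_j$, all with label $+1$. The candidates of $P_\sigma$ are those above, without the negated ones if $\sigma=0$. As $\zeta\to0$, the target $\omega_{P_\sigma}$ tends to $\mu$. The finitely many comparisons above are strict, so for small $\zeta>0$ herding makes the same choices and $\mathbb E|f_{r_m}|\ge\Lambda(m,\sigma)/32$. Dividing all feature vectors by $50$ completes the proof. ∎

### 7.5 Proof of Theorem 4

Put $\theta=1-2\sigma$ and $a=\sigma+1/\sqrt m$. We must show that the error is at least $1/(100am)$.

If $a>1/20$, let $P$ be uniform on $2m$ orthonormal instances with label $+1$. An omitted instance loses margin $\theta/(2m)\ge1/(80am)$.

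Otherwise let $k=\lfloor1/(20a)\rfloor^2$. Then $k\le m$ and $1/(40a)\le\sqrt k\le1/(20a)$. Take orthonormal $e,b_1,\dots,b_n$ with $n>mk$. Use the linear kernel and the following instances, all with label $+1$:
$$x_i=\frac{e+b_i}{\sqrt2}\quad(i\le n),\qquad -q_T=-\frac1{\sqrt k}\sum_{i\in T}b_i\quad(|T|=k).$$
Spread almost all the mass uniformly over the $x_i$, and the rest over the $-q_T$. For large $n$ we can ensure that $\|\omega_P-e/\sqrt2\|\le1/(400am)$. It then suffices to prove $D\ge1/(80am)$, where $D$ is the maximum of $\langle\theta e/\sqrt2-\tilde\omega,x\rangle$ over these instances $x$. We may assume $D<1/\sqrt m$, since $1/\sqrt m\ge1/(am)$.

Write
$$\tilde\omega=\sum_i\alpha_ix_i+\sum_T\beta_Tq_T,$$
with at most $m$ nonzero coefficients, whose absolute values sum to at most $1$. Some $b_i$ occurs in none of these terms. Testing at the corresponding $x_i$ gives $D\ge(\theta-\sum\alpha_i)/2$. Hence
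$$\sum_i\alpha_i\ge1-2a\ge0.9,\qquad \sum_T|\beta_T|\le2a .$$

Choose a set $I$ of $m$ indices containing the support of $\alpha$. Averaging the tests at $-q_T$ over all $k$-element subsets $T\subseteq I$ gives
$$D\ge\frac{\sqrt k}m\Big\langle\tilde\omega,\sum_{i\in I}b_i\Big\rangle\ge\frac{\sqrt k}m\Big(\frac{0.9}{\sqrt2}-2a\sqrt k\Big)\ge\frac{\sqrt k}{2m}\ge\frac1{80am}. \qquad ∎$$

### 7.6 Proof of Theorem 5

**The sample.** Take instances $x_i=o_{y_i}+R_ib_i$, where the $b_i$ are orthonormal and orthogonal to two centres $o_+,o_-$. Put $s_i=e^{-R_i^2/2}$ and $\kappa=K(o_+,o_-)$. The Gaussian Gram matrix of these instances is that of the vectors
$$\phi(x_i)=s_ie_{y_i}+\sqrt{1-s_i^2}\;v_i .$$
Here $e_+,e_-$ are unit vectors with inner product $\kappa$, and the $v_i$ are orthonormal and orthogonal to both.

Let $\tau=1/(2000\sqrt m)$. The sample has three groups, each of mass $\frac13$.

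| Group | Distinct instances | Copies of each | Label | $s_i$ |
|---|---|---|---|---|
| I | $4m$ | 2 | $+1$ | $\frac12$ |
| II | $8m$ | 1 | $+1$ | $\frac12+\tau$ |
| III | $8m$ | 1 | $-1$ | $\frac12$ |

On group III, the mean has margin
$$\frac{1-2\kappa(1+\tau)}{12}+\frac1{32m}.$$
For large $m$ we can choose $\kappa\in(0,\frac12)$ to make this equal to $\tau/100$. The margin on groups I and II is then at least $\frac18$. This proves (i).

Let $\pi_i$ be the sample mass of instance $i$, and $\alpha_i$ its weight in the herd at time $t$. With $\ell_y=y\langle r_t,e_y\rangle$, its loss of margin is
$$y_if_{r_t}(x_i)=s_i\ell_{y_i}+(1-s_i^2)(\pi_i-\alpha_i). \tag{4}$$

**Group II is neglected.** For $t<2m$, some instance of group I is unused. Its loss is $\ell_+/2+3/(2N)$, whereas each loss in group II is at most $(\frac12+\tau)\ell_++3/(4N)$. So group II can be selected at step $t+1$ only if $\tau\ell_+\ge1/(32m)$. As $\ell_+\le\|r_t\|\le2/\sqrt t$, this forces $t\le(64/2000)^2m$. For large $m$, therefore, at most $J=m/800$ instances of group II are used in the first $2m$ steps.

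Now let $m\le t<2m$. On group II we have $1-s_i^2\ge\frac12$, so the $v_i$ coordinates of $r_t$ give
$$\sum_{i\in\mathrm{II}}(\alpha_i-\pi_i)^2\le2\|r_t\|^2\le8/m .$$
By Cauchy–Schwarz, the total weight of the group satisfies
$$\alpha_{\mathrm{II}}\le J/N+\sqrt{8J/m}\le\tfrac16 .$$
Since $\sum_i(\pi_i-\alpha_i)=0$, it follows that
$$\ell_++\ell_-=(1-\kappa)\sum_i s_i(\pi_i-\alpha_i)=(1-\kappa)\,\tau\big(\tfrac13-\alpha_{\mathrm{II}}\big)\ge\frac\tau{12}. \tag{5}$$

**Group III is misclassified.** The unused instances of group III have mass at least $\frac14$, and each has loss $\ell_-/2+3/(4N)$. The largest loss is at least $\ell_+/2+3/(2N)$. The gap is the average shortfall from the largest loss, so $G(r_t)\ge(\ell_+-\ell_-)/8$. Together with (4) and (5), this shows that every unused instance of group III loses margin at least
$$\frac\tau{48}-2G(r_t).$$
If $G(r_t)\le\tau/200$, this exceeds its margin $\tau/100$, and a quarter of the sample is misclassified.

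For uniform herding, Lemma 2 with $k=1$ gives $G(r_t)\le(4+2\log(t+1))/t$, which is below $\tau/200$ for large $m$. For line search, $\sum_{t\ge m}G(r_t)^2\le16/m$. As $\tau^2m$ is an absolute constant, $G(r_t)$ exceeds $\tau/200$ for at most $C$ values of $t\ge m$. ∎
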